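\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tpi}{\tilde\pi}
\newcommand{\td}{\tilde d}
\newcommand{\tp}{\tilde p}
\newcommand{\ttau}{\tilde\tau}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Optimal Policy Improvement Bounds for MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust-region methods rest on lower bounds for the gain from a policy update. Dai and Gluzman gave one that covers both discounted and average rewards, with a penalty proportional to an ergodicity coefficient. We strengthen it to a variational bound over convex functions of one variable. With the same coefficient, the new bound is never weaker, and its penalty can be smaller by an unbounded factor. With a coefficient $\kappa$ that is uniform over policies, it is exactly the best bound that the two policies and the on-policy distribution of advantages allow, for every value of these data. The key is an exact reduction: the state distributions of any two policies are also their state distributions in an MDP with discount factor $\kappa/(1+\kappa)$.
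\end{abstract}

\section{Introduction}

A policy improvement bound for a Markov decision process (MDP) estimates from below the gain from replacing a policy $\pi$ by a policy $\tpi$, using quantities that can be sampled under $\pi$. In \cite{Kakade2002} such a bound was proved for mixture updates. It was extended to arbitrary pairs of policies in \cite{Pirotta2013,Schulman2015}, and \cite{Achiam2017} replaced the largest total variation distance between the policies by its average. These bounds are the usual justification of trust region policy optimization and of its variant with clipped likelihood ratios \cite{Schulman2017}.

The penalties in these bounds grow with the horizon $\gamma/(1-\gamma)$, where $\gamma$ is the discount factor. Bounds for average rewards were obtained in \cite{Dai2022,Zhang2021}, and \cite{Ma2021} treated both criteria by means of Kemeny's constant. Dai and Gluzman \cite{Dai2021} replaced $1/(1-\gamma)$ by an ergodicity coefficient $\ttau$ of the new policy. Using \cite{Kirkland2008}, they showed that $\ttau$ is the smallest norm-wise condition number, and theirs is the strongest bound of this form that we know. Its optimality, however, concerns only the constant in one linear inequality. It leaves open what the best policy improvement bound is.

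In this paper we give a family of bounds that contains the bound of \cite{Dai2021} as a limiting case (Theorem~\ref{thm:main}). We prove that it is optimal instance by instance, in two senses (Theorem~\ref{thm:opt}).
\begin{itemize}
\item Suppose that we know a bound on a coefficient $\kappa$, defined below, which is at most $\gamma$ times the largest ergodicity coefficient of a policy. Then our bound \emph{equals} the worst gain that is consistent with the policies and the on-policy distribution of advantages. As a special case we obtain the best discounted bound computable from these data.
\item Suppose that we know only $\ttau>1$, as in \cite{Dai2021}, and that the policies differ in each state. Then our penalty is within a factor $2+1/(\ttau-1)$ of the best one that depends on the advantages through their maximum norm, however the distance between the policies is measured.
\end{itemize}

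The proofs use two observations. The first is that, as far as two policies are concerned, mixing is exactly equivalent to discounting. Classical exact reductions of average rewards to discounted returns need a minorization condition or a state that all policies reach; see \cite{Feinberg2015}. Ours needs neither, and it fails for three policies. It is obtained from Blackwell's comparison of experiments \cite{Blackwell1953}. The second observation is that the data processing inequality, applied to discounted MDPs for the Kullback--Leibler divergence in \cite[Lemma A.1]{Moulin2023}, yields the best possible bound once all convex functions are admitted. To prove this we construct the convex function as a value function, in the manner of Burkholder's method for martingale inequalities \cite{Burkholder1984}.

\section{Preliminaries}

\subsection{MDPs with discounted returns and average rewards}

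An MDP $(\X,\A,P,r,\mu)$ has a finite state space $\X$ with $|\X|\ge2$, a finite action space $\A$, transition probabilities $P(y|x,a)$, rewards $r(x,a)$ and an initial distribution $\mu$. We allow any discount factor $\gamma\in(0,1]$. The value $\gamma=1$ stands for long-run average rewards, and in that case we assume that every stationary policy has a single recurrent class. All policies are stationary and may be randomized. We write $e$ for the vector of ones.

As in \cite{Dai2021}, we treat both criteria at once through the kernel
\[
P_\gamma(y|x,a):=\gamma P(y|x,a)+(1-\gamma)\mu(y).
\]
A policy $\sigma$ turns $P$ and $P_\gamma$ into transition matrices $P^\sigma$ and $P^\sigma_\gamma$. The latter has a unique stationary distribution $d^\sigma$, characterized by
\begin{equation}\label{eq:flow}
d^\sigma=(1-\gamma)\mu+\gamma(P^\sigma)^Td^\sigma .
\end{equation}
We call it the \emph{state distribution} of $\sigma$. For $\gamma<1$ it is the discounted future state distribution. We put $(d^\sigma\circ\sigma)(x,a):=d^\sigma(x)\sigma(a|x)$. The mean $\eta^\sigma$ of $r$ under $d^\sigma\circ\sigma$ is the normalized discounted return, or the average reward if $\gamma=1$.

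The group inverse $D^\sigma$ of $I-P_\gamma^\sigma$ equals $(I-P^\sigma_\gamma+e(d^\sigma)^T)^{-1}-e(d^\sigma)^T$, see \cite{Meyer1975}. It satisfies
\begin{equation}\label{eq:group}
(I-P_\gamma^\sigma)D^\sigma=I-e(d^\sigma)^T,
\qquad\text{hence}\qquad
f^T(I-\gamma P^\sigma)D^\sigma=f^T\quad\text{if } f^Te=0 .
\end{equation}
Its ergodicity coefficient \cite{Seneta1991} is
\[
\tau_1[D^\sigma]:=\max\{\|(D^\sigma)^Tf\|_1:\ \|f\|_1=1,\ f^Te=0\}.
\]
If $\gamma<1$ and $f^Te=0$, then \eqref{eq:group} gives $f^TD^\sigma=f^T(I-\gamma P^\sigma)^{-1}$. Therefore $\tau_1[D^\sigma]\le1/(1-\gamma)$.

We fix two policies $\pi,\tpi$ and write $d:=d^\pi$ and $\td:=d^{\tpi}$. Let $v:=D^\pi r^\pi$, where $r^\pi(x):=\sum_a\pi(a|x)r(x,a)$. Up to a constant, $v$ is the discounted or relative value function of $\pi$, and the advantage function is
\[
A(x,a):=r(x,a)-\eta^\pi+\sum_yP_\gamma(y|x,a)v(y)-v(x).
\]
By \eqref{eq:group}, $\sum_a\pi(a|x)A(x,a)=0$. We use the notation
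\begin{align*}
g(x)&:=\sum_a\tpi(a|x)A(x,a), & L&:=d^Tg, & \ttau&:=\tau_1[D^{\tpi}],\\
\epsilon&:=\max_x|g(x)|, & \omega&:=\tfrac12(\max g-\min g), &
\delta&:=\tfrac12\,\E_{x\sim d}\|\tpi(\cdot|x)-\pi(\cdot|x)\|_1 .
\end{align*}
Here $L$ is the usual surrogate objective, and $\omega\le\epsilon$. Averaging $A$ under $\td\circ\tpi$ gives the performance difference identity \cite{Kakade2002}
\[
\Delta:=\eta^{\tpi}-\eta^\pi=\td^Tg .
\]

Two consequences of the definitions will be used repeatedly.
\begin{itemize}
\item[(F1)] The quantities $d^\sigma$, $\eta^\sigma$, $D^\sigma$ and $A$ depend only on $P_\gamma$ and $r$. An MDP with discount factor $\beta\le\gamma$ can be rewritten as one with discount factor $\gamma$ without changing this kernel: replace $P$ by $\frac\beta\gamma P+(1-\frac\beta\gamma)\mu$.
\item[(F2)] If $r^\pi=0$, then $A=r$, whatever the transitions and the discount factor are.
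\end{itemize}

\subsection{Comparison of pairs of distributions}

Let $\C$ be the set of convex Lipschitz functions $\phi:[0,\infty)\to\R$, and let $\phi'(\infty):=\lim_{t\to\infty}\phi(t)/t$. For nonnegative vectors $p,\tp$ we put
\[
I_\phi(p,\tp):=\sum_ip(i)\,\phi\big(\tp(i)/p(i)\big),\qquad\text{where } 0\cdot\phi(t/0):=t\phi'(\infty).
\]
The function $(c,t)\mapsto c\,\phi(t/c)$ is convex and positively homogeneous on $[0,\infty)^2$, so it is subadditive. We apply this to \eqref{eq:flow} for $\pi$ and $\tpi$ and sum over the states. The result is the data processing inequality
\begin{equation}\label{eq:dpi}
I_\phi(d,\td)\le(1-\gamma)\phi(1)+\gamma I_\phi(d\circ\pi,\td\circ\tpi).
\end{equation}
We also need Blackwell's theorem for pairs of distributions \cite{Blackwell1953}; see \cite{Renes2016} for a modern account.

\begin{lemma}[Blackwell]\label{lem:blackwell}
Let $p,\tp$ be probability vectors on a finite set, and let $q,\tilde q$ be probability vectors on another finite set. There is a stochastic matrix $M$ with $p^TM=q^T$ and $\tp^TM=\tilde q^T$ if and only if $\|\tilde q-cq\|_1\le\|\tp-cp\|_1$ for all $c\ge0$.
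\end{lemma}

\section{Optimal Policy Improvement Bounds}

The result to be improved is Theorem 1 of \cite{Dai2021}, together with its Corollary 1 for $\gamma=1$.

\begin{lemma}[Dai and Gluzman]\label{lem:dg}
For any two policies, $\Delta\ge L-2\gamma\epsilon\ttau\delta$.
\end{lemma}

This bound uses only three summaries $L,\epsilon,\delta$ of the data $(d,\pi,\tpi,A)$. We define a quantity that uses the data in full. For $H>0$, $s\ge0$ and $\phi\in\C$, let
\[
\Psi_\phi(x,t):=t\,g(x)-s|t-1|+(1+H)\phi(t)-\phi(1)-H\,I_\phi\big(\pi(\cdot|x),\,t\,\tpi(\cdot|x)\big),
\]
and let
\begin{equation}\label{eq:B}
B(H,s):=\sup\Big\{\E_{x\sim d}\Big[\inf_{t\ge0}\Psi_\phi(x,t)\Big]:\ \phi\in\C,\ \ \phi'(\infty)\ge s-\min g\Big\}.
\end{equation}
This is a concave maximization problem in which the transition probabilities do not appear. For fixed $\phi$ and $s$, the objective is an average over the states visited by $\pi$, and it is concave in $\tpi$.

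Besides $\ttau$ we use the coefficient
\[
\kappa:=\frac12\max_\sigma\max_{x,a,b}\big\|(D^\sigma)^T\big(P_\gamma(\cdot|x,a)-P_\gamma(\cdot|x,b)\big)\big\|_1 .
\]
The maximum over policies exists because $D^\sigma$ is continuous in $\sigma$. With $1/0:=\infty$, we have
\begin{equation}\label{eq:kappa}
\kappa\le\gamma\max_\sigma\tau_1[D^\sigma]\le\frac{\gamma}{1-\gamma}.
\end{equation}
From now on $H$ is finite and positive, and $\beta:=H/(1+H)$ is the discount factor with horizon $H$. The next lemma describes all pairs of state distributions that can occur when $\kappa\le H$.

\begin{lemma}\label{lem:exact}
Let $\pi,\tpi$ be policies and let $d,\td$ be probability vectors on $\X$. The following are equivalent.
\begin{itemize}
\item[(i)] The vectors $d,\td$ are the state distributions of $\pi,\tpi$ in some MDP on $(\X,\A)$, with some discount factor in $(0,1]$, for which $\kappa\le H$.
\item[(ii)] For every $c\ge0$,
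\[
(1+H)\|\td-cd\|_1\le|1-c|+H\,\|\td\circ\tpi-c\,d\circ\pi\|_1 .
\]
\item[(iii)] The vectors $d,\td$ are the state distributions of $\pi,\tpi$ in some MDP on $(\X,\A)$ with discount factor $\beta$.
\end{itemize}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:exact}}]
(i)$\Rightarrow$(ii). Put $\nu:=\td-cd$ and $q:=\td\circ\tpi-c\,d\circ\pi$. Then
\begin{equation}\label{eq:marg}
\sum_aq(x,a)=\nu(x),\qquad\sum_{x,a}q(x,a)P_\gamma(\cdot|x,a)=\nu .
\end{equation}
We define an auxiliary policy $\sigma$. If $\nu(x)>0$, then $\sigma(\cdot|x)$ is proportional to the positive part of $q(x,\cdot)$. If $\nu(x)<0$, it is proportional to the negative part. If $\nu(x)=0$, it is arbitrary.

By the first identity in \eqref{eq:marg}, $\nu(x)\sigma(a|x)$ always lies between $0$ and $q(x,a)$. Hence the remainder $\xi(x,a):=q(x,a)-\nu(x)\sigma(a|x)$ satisfies
\[
\sum_a\xi(x,a)=0\quad\text{for each }x,\qquad\|\xi\|_1=\|q\|_1-\|\nu\|_1 .
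\]
The second identity in \eqref{eq:marg} becomes $(I-P^\sigma_\gamma)^T\nu=\sum_{x,a}\xi(x,a)P_\gamma(\cdot|x,a)$. We multiply it by $(D^\sigma)^T$ and use \eqref{eq:group} and $\nu^Te=1-c$ to get
\[
\nu-(1-c)d^\sigma=\sum_{x,a}\xi(x,a)\,(D^\sigma)^TP_\gamma(\cdot|x,a).
\]
Each vector $\xi(x,\cdot)$ has sum zero. It is therefore a nonnegative combination of differences of two unit vectors, with total weight $\frac12\|\xi(x,\cdot)\|_1$. So the right-hand side has norm at most $\kappa\|\xi\|_1$. The left-hand side has norm at least $\|\nu\|_1-|1-c|$. Thus $\|\nu\|_1-|1-c|\le H(\|q\|_1-\|\nu\|_1)$, which is (ii).

(ii)$\Rightarrow$(iii). On the set $(\X\times\A)\cup\{*\}$ consider the probability vectors
\[
p:=(\beta\,d\circ\pi,\ 1-\beta),\qquad\tp:=(\beta\,\td\circ\tpi,\ 1-\beta).
\]
After division by $1+H$, (ii) says that $\|\td-cd\|_1\le\|\tp-cp\|_1$ for all $c\geq 0$. Lemma~\ref{lem:blackwell} gives a stochastic matrix $M$ that sends $p$ to $d$ and $\tp$ to $\td$. We take row $(x,a)$ of $M$ as the transition law from $(x,a)$, and row $*$ as the initial distribution. Then $d$ and $\td$ satisfy \eqref{eq:flow} with discount factor $\beta$.

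(iii)$\Rightarrow$(i). This follows from \eqref{eq:kappa}, since $\beta/(1-\beta)=H$.
\end{proof}

When only $\ttau$ is known, we use an approximate reduction. It is a form of the resolvent identity.

\begin{lemma}\label{lem:approx}
Let $\beta\le\gamma$. There is an MDP on $(\X,\A)$ with discount factor $\beta$ in which $\pi$ has state distribution $d$ and the state distribution $\td'$ of $\tpi$ satisfies
\[
\|\td-\td'\|_1\le(\gamma/\beta-1)\,\ttau\,\|\td'-d\|_1 .
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:approx}}]
We keep $P$ and define an initial distribution $\mu'$ by
\[
(1-\beta)\mu':=(1-\gamma)\mu+(\gamma-\beta)(P^\pi)^Td .
\]
Then $d=(1-\beta)\mu'+\beta(P^\pi)^Td$, so $\pi$ has state distribution $d$. Put $f:=\td'-d$. Equation \eqref{eq:flow}, applied in the two MDPs, gives
\[
f^T(I-\beta P^{\tpi})=\beta\,d^T(P^{\tpi}-P^\pi),\qquad
(\td-d)^T(I-\gamma P^{\tpi})=\gamma\,d^T(P^{\tpi}-P^\pi).
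\]
Consequently
\[
(\td-d)^T(I-\gamma P^{\tpi})=f^T(I-\gamma P^{\tpi})+(\gamma/\beta-1)f^T .
\]
Multiplying by $D^{\tpi}$ and using \eqref{eq:group}, we obtain $\td-\td'=(\gamma/\beta-1)(D^{\tpi})^Tf$. The claim follows because $f^Te=0$.
\end{proof}

Next we say when two MDPs present the same data. Consider an MDP with a finite state space $\Z$, action space $\A$, and a labeling map $\ell$ from $\Z$ onto $\X$. The two policies act on it as $\pi(\cdot|\ell(z))$ and $\tpi(\cdot|\ell(z))$, and we mark its quantities with primes. We call it a \emph{copy} if
\[
\sum_{z:\,\ell(z)=x}d'(z)=d(x)\quad\text{for all }x,\qquad
A'(z,a)=A(\ell(z),a)\quad\text{for all }z,a .
\]
In a copy, the triple $(\pi(\cdot|x),\tpi(\cdot|x),A(x,\cdot))$ has the same range and the same on-policy distribution as in the original MDP. In particular $L$, $\epsilon$, $\omega$ and all average or maximal divergences between the policies are unchanged. By (F2), the condition on $A'$ can always be met by taking $r'(z,a):=A(\ell(z),a)$.

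\begin{lemma}\label{lem:dual}
For all $H>0$ and $s\ge0$,
\[
B(H,s)=\inf\big\{\Delta'-s\|\td'-d'\|_1\big\},
\]
where the infimum is over all copies with discount factor $\beta$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:dual}}]
\emph{Step 1: $B(H,s)$ is at most the infimum.} Take a copy, and a function $\phi$ admitted in \eqref{eq:B}. By \eqref{eq:dpi} with discount factor $\beta$,
\[
(1+H)I_\phi(d',\td')-\phi(1)-H\,I_\phi(d'\circ\pi,\td'\circ\tpi)\le0 .
\]
We add the left-hand side to $\Delta'-s\|\td'-d'\|_1$, write $\phi(1)=\sum_zd'(z)\phi(1)$, and collect the terms of each state. A state with $d'(z)>0$ contributes $d'(z)\Psi_\phi\big(\ell(z),\td'(z)/d'(z)\big)$. A state with $d'(z)=0$ contributes $\td'(z)\big(g(\ell(z))-s+\phi'(\infty)\big)\ge0$. Hence
\[
\Delta'-s\|\td'-d'\|_1\ge\E_{x\sim d}\Big[\inf_{t\ge 0}\Psi_\phi(x,t)\Big].
\]

\emph{Step 2: an auxiliary control problem.} A \emph{history} of length $k\ge0$ is a sequence $z=(x_0,a_0,\dots,a_{k-1},x_k)$ of states and actions. Its label is $\ell(z):=x_k$. Let $W$ be the set of nonnegative functions $w$ on histories such that
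\[
\sum_xw(x)=1,\qquad\sum_yw(z,a,y)=w(z)\quad\text{for all }z,a .
\]
An element of $W$ is a randomized rule for choosing the next label given the past, written in sequence form \cite{vonStengel1996}. The set $W$ is convex, and it is compact in the product topology. For $w\in W$ put
\[
p(z):=(1-\beta)\beta^kw(z)\prod_{i<k}\pi(a_i|x_i),\qquad
\tp(z):=(1-\beta)\beta^kw(z)\prod_{i<k}\tpi(a_i|x_i),
\]
and
\[
m_w(x):=\sum_{z:\,\ell(z)=x}p(z),\qquad
F(w):=\sum_z\Big(\tp(z)g(\ell(z))-s|\tp(z)-p(z)|\Big).
\]
Both $m_w$ and $F(w)$ are linear in $w$, because $w(z)$ factors out of the absolute value. They are continuous, because the histories of length $k$ have total mass $(1-\beta)\beta^k$ under both $p$ and $\tp$. Choosing independent labels with law $d$ gives $m_w=d$. So the minimum
\[
F^*:=\min\{F(w):\ w\in W,\ m_w=d\}
\]
exists.

\emph{Step 3: $B(H,s)\ge F^*$.} Fix $u\in\R^{\X}$. For $c,t\ge0$ define
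\[
G(c,t):=\min_{w\in W}\sum_z\Big(t\,\tp(z)g(\ell(z))-s|t\,\tp(z)-c\,p(z)|-c\,p(z)u(\ell(z))\Big).
\]
The function $G$ is concave, positively homogeneous and Lipschitz, and $G(0,1)=\min g-s$. Hence $\phi(t):=-G(1,t)$ belongs to $\C$ and has $\phi'(\infty)=s-\min g$. Moreover $c\,\phi(t/c)=-G(c,t)$ for all $c,t\ge0$.

One possible rule starts with a given label $x$ and continues optimally after each first action. Therefore
\[
G(1,t)\le(1-\beta)\big(t\,g(x)-s|t-1|-u(x)\big)+\beta\sum_aG\big(\pi(a|x),\,t\,\tpi(a|x)\big).
\]
After multiplication by $1+H$, this reads $\Psi_\phi(x,t)\ge u(x)+G(1,1)$. It follows that
\[
B(H,s)\ge d^Tu+G(1,1)=\min_{w\in W}\big\{F(w)+u^T(d-m_w)\big\}.
\]
The pairs $(m_w,F(w))$ form a compact convex subset of $\R^{\X}\times\R$. By the minimax theorem, the supremum of the right-hand side over $u$ is $F^*$.

\emph{Step 4: $F^*$ is at least the infimum.} Take a minimizer $w$ and an integer $N\ge1$. We build an MDP whose states are the histories of length less than $N$, together with one absorbing state $\partial_x$ with label $x$ for each $x\in\X$.

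The initial state is the history $(x)$ with probability $w(x)$. From a history $z$ of length less than $N-1$, action $a$ leads to $(z,a,y)$ with probability $w(z,a,y)/w(z)$. If $w(z)=0$, then $z$ is never reached and its transitions are arbitrary. From a history of length $N-1$, every action leads to $\partial_x$ with probability $\beta^{-N}b(x)$, where $b(x)$ is the total $p$-mass of the histories with label $x$ and length at least $N$. These probabilities sum to one.

With discount factor $\beta$, we have $d'=p$ and $\td'=\tp$ on the retained histories, and $d'(\partial_x)=\td'(\partial_x)=b(x)$. So the labels have law $m_w=d$ under $d'$, and the rewards $A(\ell(z),a)$ make this MDP a copy. Its value of $\Delta'-s\|\td'-d'\|_1$ differs from $F^*$ by at most $2\beta^N(\epsilon+s)$. We let $N\to\infty$.

Steps 1, 3 and 4 show that $B(H,s)$, $F^*$ and the infimum are equal.
\end{proof}

The three lemmas combine to give the main result.

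\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1]$ and let $\pi,\tpi$ be any two policies.
\begin{itemize}
\item[(a)] For every $H\le\gamma/(1-\gamma)$,
\[
\eta^{\tpi}-\eta^\pi\ge B(H,s_H),\qquad\text{where } s_H:=\omega\ttau\Big(\frac\gamma H-(1-\gamma)\Big).
\]
\item[(b)] For every $H\ge\kappa$,
\[
\eta^{\tpi}-\eta^\pi\ge B(H,0).
\]
\item[(c)] For all $H$ and $s$ we have $B(H,s)\ge L-2(\omega+s)H\delta$. In particular, part (a) implies Lemma~\ref{lem:dg}:
\[
\sup_{H\le\gamma/(1-\gamma)}B(H,s_H)\ge L-2\gamma\omega\ttau\delta\ge L-2\gamma\epsilon\ttau\delta .
\]
\end{itemize}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
(a) The condition on $H$ means that $\beta\le\gamma$, and $s_H=\omega\ttau(\gamma/\beta-1)\geq 0$. With rewards $A$, the MDP of Lemma~\ref{lem:approx} is a copy. Since $\td-\td'$ has sum zero,
\[
\Delta=\Delta'+(\td-\td')^Tg\ge\Delta'-\omega\|\td-\td'\|_1\ge\Delta'-s_H\|\td'-d\|_1 .
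\]
By Lemma~\ref{lem:dual}, the right-hand side is at least $B(H,s_H)$.

(b) With rewards $A$, the MDP of Lemma~\ref{lem:exact}(iii) is a copy with $\Delta'=\td^Tg=\Delta$. We apply Lemma~\ref{lem:dual} with $s=0$.

(c) Let $g_0:=\frac12(\max g+\min g)$ and $\phi(t):=(\omega+s)|t-1|-g_0(t-1)$. Then $\phi'(\infty)=s-\min g$, and
\begin{align*}
\Psi_\phi(x,t)=g(x)&+\Big[(t-1)(g(x)-g_0)+\omega|t-1|\Big]\\
&-H(\omega+s)\Big[\|t\,\tpi(\cdot|x)-\pi(\cdot|x)\|_1-|t-1|\Big].
\end{align*}
The first bracket is nonnegative. The second is at most $\|\tpi(\cdot|x)-\pi(\cdot|x)\|_1$ by the triangle inequality. This proves the first claim. The second follows because $(\omega+s_H)H\to\gamma\omega\ttau$ as $H\to0$.
\end{proof}

No limit in $\gamma$ is needed for average rewards: we set $\gamma=1$ in part (a). By (F1), the resulting bound applies to discounted returns as well.

\begin{corollary}\label{cor:avg}
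For long-run average rewards, and for discounted returns with any discount factor,
\[
\eta^{\tpi}-\eta^\pi\ge\sup_{H>0}B(H,\omega\ttau/H).
\]
\end{corollary}

We now show that Theorem~\ref{thm:main} is optimal for each instance of the data.

\begin{theorem}\label{thm:opt}
Fix an MDP with discount factor $\gamma\in(0,1]$, two policies $\pi,\tpi$, and $\zeta>0$.
\begin{itemize}
\item[(a)] For every $H\le\gamma/(1-\gamma)$ there is a copy with discount factor $\gamma$ such that
\[
\kappa'\le H,\qquad\max_\sigma\tau_1[D'^{\sigma}]\le1+H,\qquad\Delta'\le B(H,0)+\zeta .
\]
\item[(b)] Suppose that $\ttau>1$ and that $\pi(\cdot|x)\ne\tpi(\cdot|x)$ for all $x$. Let $H:=\ttau-1$, which is at most $\gamma/(1-\gamma)$. There is an MDP with discount factor $\gamma$, differing from a copy only in its rewards, such that $\ttau'\le\ttau$, $\epsilon'\le\omega$ and
\[
L'-\Delta'\ge\frac{\ttau-1}{2\ttau-1}\,\big(L-B(H,s_H)\big)-\zeta .
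\]
\end{itemize}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:opt}}]
A copy with discount factor $\beta$ has $\kappa'\le H$ and $\tau_1[D'^\sigma]\le1/(1-\beta)=1+H$ for all $\sigma$. By (F1), it can be rewritten with discount factor $\gamma\ge\beta$ without changing any quantity in the statement. So (a) follows from Lemma~\ref{lem:dual} with $s=0$.

For (b), note that every copy has $\Delta'\ge L-\omega\|\td'-d'\|_1$. By Lemma~\ref{lem:dual}, some copy with discount factor $\beta$ therefore satisfies
\[
(\omega+s_H)\|\td'-d'\|_1\ge L-B(H,s_H)-\zeta .
\]
Distinct probability vectors are linearly independent. Hence in each state $z$ we can choose new rewards with mean $0$ under $\pi$ and mean $-\omega\sgn(\td'(z)-d'(z))$ under $\tpi$. By (F2), the new MDP has $\epsilon'\le\omega$ and $L'-\Delta'=\omega\|\td'-d'\|_1$. Finally, $s_H\le\omega\ttau/(\ttau-1)$ gives $\omega\ge\frac{\ttau-1}{2\ttau-1}(\omega+s_H)$.
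\end{proof}

By part (a), a lower bound on $\Delta$ that is valid whenever $\kappa\le H$, and takes the same value on all copies, cannot exceed $B(H,0)$. For $\gamma<1$ and $H=\gamma/(1-\gamma)$, the condition on $\kappa$ always holds. So $B(H,0)$ dominates every discounted bound computed from these data, such as those of \cite{Schulman2015,Achiam2017}. If one knows instead that $\tau_1[D^\sigma]\le\tau$ for all $\sigma$, where $1<\tau\le1/(1-\gamma)$, then the best bound lies between $B(\gamma\tau,0)$ and $B(\tau-1,0)$. These two horizons differ by at most one.

Part (b) concerns bounds $\Delta\ge L-\epsilon\,C$ of the type in Lemma~\ref{lem:dg}. Here $C\geq 0$ may be any function of $\gamma$, of an upper bound on $\ttau$, and of the range and on-policy distribution of $(\pi(\cdot|x),\tpi(\cdot|x))$. Under the hypotheses of (b), the penalty in Theorem~\ref{thm:main}(a) is at most $2+1/(\ttau-1)$ times the penalty of any such bound.

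We have not determined the exact optimum when $\ttau$ is the only known coefficient. Theorem~\ref{thm:opt} also makes no claim about bounds that use further information, such as the number of states or the range of the rewards.

\section{Interpretation of $B(H,s)$ and $\kappa$}

We first solve problem \eqref{eq:B} in a special case. The surrogate $L$ is the mean of $g$, whereas the optimal bound is a weighted mean of the quantiles of $g$, with more weight on the low ones. Let $N$ be a random variable with $\Pr[N=k]=(1-\beta)\beta^k$ for $k\ge0$.

\begin{lemma}\label{lem:quantile}
Suppose that $\tpi(a|x)=0$ whenever $\pi(a|x)=0$, and that the law of $\tpi(a|x)/\pi(a|x)$ under $a\sim\pi(\cdot|x)$ does not depend on $x$. Let $\Lambda$ be the product of $N$ independent variables with this law, independent of $N$. Then
\[
B(H,0)=\int_0^1Q_g(y)\,Q_\Lambda(1-y)\,dy,
\]
where $Q_g$ is the quantile function of $g(x)$ for $x\sim d$, and $Q_\Lambda$ is that of $\Lambda$.
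\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:quantile}}]
We use the identity $B(H,0)=F^*$ from the proof of Lemma~\ref{lem:dual}. Under every rule $w$, the ratio $\tp(z)/p(z)$ for $z\sim p$ has the law of $\Lambda$. So if $m_w=d$, then $F(w)=\E[\Lambda g(x)]$ for some coupling of $\Lambda$ with $x\sim d$. Every coupling arises in this way: draw each label from its conditional law given that $\Lambda$ equals the product of the ratios so far. By the rearrangement inequality, the minimum is attained when $\Lambda$ and $g(x)$ are oppositely ordered.
\end{proof}

Next we consider policies with bounded likelihood ratios, the constraint that motivates clipping in \cite{Schulman2017}. The reduction to two-valued ratios in the proof is familiar from differential privacy \cite{Kairouz2015}.

\begin{lemma}\label{lem:clip}
Suppose that $\rho^{-1}\pi\le\tpi\le\rho\,\pi$ for some $\rho>1$. Put
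\[
\alpha:=\frac{\rho-1}{\rho+1},\qquad T(H):=\frac{H\alpha}{\sqrt{1+2H+H^2\alpha^2}} .
\]
The supremum of $\frac12\|\td-d\|_1$ over all MDPs with $\kappa\le H$ and all such policies is $T(H)$. Moreover, in every MDP,
\begin{equation}\label{eq:clip}
\Delta\ge L-2\omega\min\{T(\kappa),\,2T(\ttau)\}.
\end{equation}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:clip}}]
For the first claim, Lemma~\ref{lem:exact} lets us assume that the discount factor is $\beta$. Define an operator on $\C$ by
\[
(K\phi)(t):=\tfrac{1-\alpha}2\,\phi(\rho t)+\tfrac{1+\alpha}2\,\phi(t/\rho).
\]
Under $\pi(\cdot|x)$, the ratio $\tpi/\pi$ has mean one and lies in $[1/\rho,\rho]$. Bounding $\phi$ by its chord gives $I_\phi(\pi(\cdot|x),t\,\tpi(\cdot|x))\le(K\phi)(t)$. Also $(K\phi)'(\infty)=\phi'(\infty)$. So \eqref{eq:dpi} yields
\[
I_\phi(d,\td)\le(1-\beta)\phi(1)+\beta I_{K\phi}(d,\td).
\]
We iterate this from $\phi(t)=|t-1|$. The remainder vanishes because $0\le(K^k\phi)(t)\le1+t$, and we obtain
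\[
\|\td-d\|_1\le\sum_{j\in\mathbb Z}p_j|\rho^j-1|=\sum_{j\in\mathbb Z}|\tp_j-p_j| .
\]
Here $p$ and $\tp$ are the laws, after $N$ steps, of the $\pm1$ random walks from $0$ that step up with probabilities $\frac{1-\alpha}2$ and $\frac{1+\alpha}2$. They satisfy $\tp_j=\rho^jp_j=p_{-j}$, so the last sum equals $2S$, where $S:=\sum_j\sgn(j)\tp_j$.

Starting from $\tp$, one more step of the second walk changes the mean sign by
\[
\alpha\tp_0-\tfrac{1-\alpha}2\tp_1+\tfrac{1+\alpha}2\tp_{-1}=\alpha\tp_0 .
\]
Since $N$ is geometric, $S=\beta(S+\alpha\tp_0)$, that is, $S=H\alpha\tp_0$. Furthermore,
\[
\tp_0=(1-\beta)\sum_{k\ge0}\binom{2k}{k}\Big(\frac{\beta^2(1-\alpha^2)}4\Big)^k
=\frac{1-\beta}{\sqrt{1-\beta^2(1-\alpha^2)}}=\frac1{\sqrt{1+2H+H^2\alpha^2}} .
\]
Thus $S=T(H)$. The two walks come from two admissible policies in the MDP with actions ``up'' and ``down''. Stopping them at $\pm n$ and letting $n\to\infty$ shows that the supremum equals $T(H)$.

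Lemma~\ref{lem:dual} now gives $B(H,s)\ge L-2(\omega+s)T(H)$. Inequality \eqref{eq:clip} follows from Theorem~\ref{thm:main}(b) with $H\downarrow\kappa$, and from Corollary~\ref{cor:avg} with $H=\ttau$.
\end{proof}

If all ratios equal $\rho$ or $1/\rho$, then $\delta=\alpha$. The penalty in Lemma~\ref{lem:dg} is then at least $\frac\gamma2\sqrt{1+2\ttau+\ttau^2\alpha^2}$ times the penalty in \eqref{eq:clip}. So the improvement is unbounded even when only $\ttau$ is used. For a numerical example, let $\gamma=1$, $\rho=1.2$ and $\tau_1[D^\sigma]\le100$ for all $\sigma$. The estimate of $\frac12\|\td-d\|_1$ behind Lemma~\ref{lem:dg} is about $9.09$, which is vacuous, while $T(100)\approx0.54$.

Lemma~\ref{lem:exact} also carries any other inequality between $d,\td,\pi,\tpi$ from discounted MDPs to average rewards, with no loss in the constant. For instance, Lemma A.1 of \cite{Moulin2023} states, after an application of the chain rule, that
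\[
\mathrm{KL}(d\,\|\,\td)\le H\,\E_{x\sim d}\big[\mathrm{KL}(\pi(\cdot|x)\,\|\,\tpi(\cdot|x))\big]
\]
when the discount factor is $\beta$. The same inequality therefore holds in every MDP with $\kappa\le H$.

The reduction does not extend to three policies. Consider three states on a circle, with actions ``left'' and ``right'' and $\gamma=1$. Every recurrent class has at least two states, so the MDP is unichain. Each pair of states supports the stationary distribution of some policy, and these three distributions have no state in common. With a discount factor $\beta<1$, all state distributions dominate $(1-\beta)\mu$ and so share a state.

Finally, $\kappa$ is the largest change that a single action can cause in the expected number of future visits to a set of states, discounted if $\gamma<1$. It is thus a reward-free relative of the bound on action-value differences used in imitation learning \cite{Ross2011}. Slow mixing that no action can influence does not make it large, as the following example shows.

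Let the state be a pair of signs $(i,j)$, let the action be a sign, and let $\gamma=1$. At each step, $i$ flips with probability $\theta\in(0,\frac12]$. Independently, $j$ is set to the action with probability $\lambda<1$, and to a uniform sign otherwise. Two trajectories that differ in their first action can be coupled so that they differ after $k$ steps with probability at most $\lambda^k$. Hence $\kappa\le\lambda/(1-\lambda)$, and the policy $a=j$ gives equality.

For every policy, the function $(i,j)\mapsto i$ is an eigenvector of $D^\sigma$ with eigenvalue $1/(2\theta)$, so $\ttau\ge1/(2\theta)$. On the other hand, $\ttau=1$ if $\theta=\frac12$ and $\tpi$ ignores the state. Either of $\kappa$ and $\ttau$ can therefore be much smaller than the other, which is why Theorem~\ref{thm:main} provides a bound for each.

\begin{thebibliography}{99}

\bibitem{Achiam2017}
J.~Achiam, D.~Held, A.~Tamar, and P.~Abbeel. Constrained policy optimization. \emph{ICML}, 2017.

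\bibitem{Blackwell1953}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24:265--272, 1953.

\bibitem{Burkholder1984}
D.~L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Annals of Probability}, 12:647--702, 1984.

\bibitem{Dai2021}
J.~G. Dai and M.~Gluzman. Refined policy improvement bounds for MDPs. arXiv:2107.08068, 2021.

\bibitem{Dai2022}
J.~G. Dai and M.~Gluzman. Queueing network controls via deep reinforcement learning. \emph{Stochastic Systems}, 12, 2022.

\bibitem{Feinberg2015}
E.~A. Feinberg and J.~Huang. On the reduction of total-cost and average-cost MDPs to discounted MDPs. arXiv:1507.00664, 2015.

\bibitem{Kairouz2015}
P.~Kairouz, S.~Oh, and P.~Viswanath. The composition theorem for differential privacy. \emph{ICML}, 2015.

\bibitem{Kakade2002}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

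\bibitem{Kirkland2008}
S.~J. Kirkland, M.~Neumann, and N.-S. Sze. On optimal condition numbers for Markov chains. \emph{Numerische Mathematik}, 110, 2008.

\bibitem{Ma2021}
X.~Ma, X.~Tang, L.~Xia, J.~Yang, and Q.~Zhao. Average-reward reinforcement learning with trust region methods. \emph{IJCAI}, 2021. arXiv:2106.03442.

\bibitem{Meyer1975}
C.~D. Meyer. The role of the group generalized inverse in the theory of finite Markov chains. \emph{SIAM Review}, 17:443--464, 1975.

\bibitem{Moulin2023}
A.~Moulin and G.~Neu. Optimistic planning by regularized dynamic programming. \emph{ICML}, 2023. arXiv:2302.14004.

\bibitem{Pirotta2013}
M.~Pirotta, M.~Restelli, A.~Pecorino, and D.~Calandriello. Safe policy iteration. \emph{ICML}, 2013.

\bibitem{Renes2016}
J.~M. Renes. Relative submajorization and its use in quantum resource theories. \emph{Journal of Mathematical Physics}, 57, 2016. arXiv:1510.03695.

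\bibitem{Ross2011}
S.~Ross, G.~Gordon, and J.~A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. \emph{AISTATS}, 2011.

\bibitem{Schulman2015}
J.~Schulman, S.~Levine, P.~Moritz, M.~Jordan, and P.~Abbeel. Trust region policy optimization. \emph{ICML}, 2015.

\bibitem{Schulman2017}
J.~Schulman, F.~Wolski, P.~Dhariwal, A.~Radford, and O.~Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

\bibitem{Seneta1991}
E.~Seneta. Sensitivity analysis, ergodicity coefficients, and rank-one updates for finite Markov chains. In \emph{Numerical Solution of Markov Chains}. Marcel Dekker, 1991.

\bibitem{vonStengel1996}
B.~von Stengel. Efficient computation of behavior strategies. \emph{Games and Economic Behavior}, 14:220--246, 1996.

\bibitem{Zhang2021}
Y.~Zhang and K.~W. Ross. On-policy deep reinforcement learning for the average-reward criterion. \emph{ICML}, 2021. arXiv:2106.07329.

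\end{thebibliography}

\end{document}
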